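\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Distribution-Free Empirical Quantile Approach to Nonsmooth
Optimization Problems with Chance Constraints}
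\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many scenarios are needed to compute an approximate KKT point of a
nonconvex chance-constrained program when the functions are Lipschitz and the
distribution is arbitrary. The quantile function may then be nonsmooth, the
empirical quantile may be inconsistent, and we prove that no sample size
suffices for all instances at a prescribed risk level $\alpha$. The problem
becomes tractable once the risk may lie anywhere in $[\alpha-\tau,\alpha]$. A
polynomial-time method based on finite differences of empirical quantiles finds
a $(\delta,\eps)$-Goldstein stationary point of the exact problem at one such
level from $\wt O(n^{3/2}\tau^{-1}\delta^{-1}\eps^{-2})$ scenarios, for small
$\delta$. In every fixed dimension $n\ge2$ this is optimal up to logarithms.
The lower bound already holds for smooth quantile functions and smooth positive
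densities, so these customary assumptions do not improve the rate. With
$\wt O(n^2\alpha\tau^{-2}\delta^{-2}\eps^{-2})$ scenarios the method also names
the level, and it solves the problem at most levels of the interval
simultaneously. This second rate is optimal in fixed dimension as well. The
analysis uses monotonicity in the risk level in place of regularity of the
distribution.
\end{abstract}

\section{Introduction}
This paper concerns the chance-constrained program
\begin{equation}\label{CCP}
\underset{x\in\R^n}{\text{minimize}}\; f(x)\quad\text{s.t.: }
\P[c_1(x,\xi)\le0]\ge1-\alpha,\quad c_2(x)\le0, \tag{CCP}
\end{equation}
where $f$, $c_1(\cdot,\xi)$ and $c_2$ are Lipschitz continuous. Both $c_1$ and
$c_2$ may be vector valued, so joint chance constraints are included. The law
of $\xi$ is unknown and unrestricted. An algorithm receives $N$ independent
scenarios $\xi_1,\dots,\xi_N$ and may evaluate the functions at these
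scenarios. We ask how large $N$ must be for the algorithm to find a point that
nearly satisfies the first-order conditions of the true problem.

Throughout, $\norm{\cdot}$ is the Euclidean norm and $B(x,r)$ is a closed ball.
The symbol $\wt O$ hides logarithmic factors.

\subsection{Literature review}
Distribution-free theory for \eqref{CCP} has mainly addressed feasibility and
optimal values. Luedtke and Ahmed~\cite{LA} and Campi and Garatti~\cite{CG}
compare a sampled problem with the true problem at a slightly different risk
level. Swamy~\cite{Swamy} uses a similar relaxation in approximation
algorithms. The optimality statements in \cite{LA,CG} concern global solutions
of the sampled problem, which is NP-hard in general.

Local methods are therefore common. Pe\~na-Ordieres et al.~\cite{PLW} smooth
the sample quantile. Kannan and Luedtke~\cite{KL} trace the efficient frontier
of cost against risk by stochastic approximation. Cui et al.~\cite{CLP} prove
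asymptotic results for stationary points of nonsmooth approximations. The
difference-of-convex methods in \cite{WJKB,LJJ} compute stationary points of
the sampled problem. Passing from sampled to true stationarity is delicate:
even for expectations of Lipschitz functions, subdifferentials need not obey a
uniform law of large numbers~\cite{TR}.

Our starting point is the work of Luo and Larson~\cite{LL}. They use finite
differences of the empirical quantile inside an augmented Lagrangian method and
prove almost sure convergence results. They assume a smooth density and a
quantile function with a Lipschitz gradient, and they point out that
differentiability of the quantile is hard to check. Each of their iterations
needs a sample whose size grows as the inverse fourth power of the trust-region
radius. Density assumptions also underlie the sensitivity estimators of
Hong~\cite{Hong} and the rates of Hu et al.~\cite{HSF} for black-box quantile
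optimization. The KKT complexity bound of Lu and Yi~\cite{LY} for Markov
decision processes assumes a stochastic first-order oracle for the violation
probability.

For Lipschitz objectives one cannot in general approach a Clarke stationary
point efficiently~\cite{KS}. The accepted finite-time target is Goldstein
stationarity \cite{Goldstein,Zhang}. Complexity bounds for it are known for
expectations \cite{LZJ,CMO}, for deterministic Lipschitz constraints~\cite{GJ},
and for expectations over convex sets~\cite{BK}. These results use exact or
unbiased information, which a finite sample does not provide for a quantile. We
know of no earlier finite-sample stationarity guarantee for a general Lipschitz
chance constraint under an arbitrary distribution.

\subsection{Contributions}
We reduce \eqref{CCP} to minimizing the $p$-quantile $Q^p$ of an $L$-Lipschitz
random function with initial gap $\Delta$. The level $p$ ranges over
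$I=[1-\alpha,1-\alpha+\tau]$, so feasibility at any such level implies
feasibility for \eqref{CCP}. The table gives the number of scenarios needed to
find a $(\delta,\eps)$-Goldstein stationary point of $Q^p$. It omits
logarithms, takes $\delta\le\tau\Delta/(\alpha L)$, and summarizes
Theorems~\ref{thm:main} and~\ref{thm:lower}.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
\hline\hline
Level at which stationarity holds & Algorithm~\ref{alg} & Lower bound\\
\hline
some $p\in I$ &
$\dfrac{n^{3/2}L\Delta}{\tau\delta\eps^2}$ &
$\dfrac{L\Delta}{\tau\delta\eps^2}$\\
a $p\in I$ named by the algorithm &
$\dfrac{n^2\alpha\Delta^2}{\tau^2\delta^2\eps^2}$ &
$\dfrac{\alpha\Delta^2}{\tau^2\delta^2\eps^2}$\\
$p=1-\alpha$ & -- & $\infty$\\
\hline
\end{tabular}
\end{center}

For $\delta=\eps$ the first rate is $\eps^{-3}$, and its lower bound holds for
uniformly smooth instances. The second rate is $\eps^{-4}$, the power that
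appears in \cite{LL}. Here it is attained with no regularity assumption on the
distribution, for almost every prescribed level as $\eps\to0$
(Corollary~\ref{cor:ae}). Corollary~\ref{cor:kkt} turns stationary points into
exactly feasible approximate KKT points of the constrained problem.

The algorithm minimizes many order statistics over a shared pool of points.
Their best values increase with the rank and have bounded range, so they change
slowly near most ranks. We show that slow change at a rank certifies
stationarity for a true quantile. This is a finite-sample relative of the
monotonicity trick of Struwe~\cite{Struwe} and Jeanjean~\cite{Jeanjean}. The
faster rate comes from a dichotomy. If few scenarios lie near an order
statistic, its true level is nearly constant in $x$. If many do, an error in
the level changes the value very little. Localizing to the scenarios near a
boundary is familiar from cube-root asymptotics~\cite{KP}. The Gaussian finite
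differences come from \cite{NS}, and the link between randomized smoothing and
Goldstein stationarity comes from \cite{LZJ}.

\section{Quantile Reformulation}\label{sec:reform}
The $p$-quantile of a real random variable $\Xi$ is
$\inf\{t:\P[\Xi\le t]\ge p\}$, for $p\in(0,1)$. It is monotone in $\Xi$ and
commutes with continuous nondecreasing maps. In particular, every quantile of
an $L$-Lipschitz random function is $L$-Lipschitz.

Let $c(x,\xi)$ be the largest component of $(c_1(x,\xi),c_2(x))$, and let
$g^p(x)$ be its $p$-quantile. Problem \eqref{CCP} with risk $1-p$ is equivalent
to
\begin{equation}\label{QCP}
\underset{x\in\R^n}{\text{minimize}}\; f(x)\quad\text{s.t.: } g^p(x)\le0.
\tag{QCP$_p$}
\end{equation}
Let $L_f$ and $L_c>0$ be Lipschitz constants of $f$ and $c(\cdot,\xi)$. We
write $\partial$ for the Clarke subdifferential and
$\partial_\delta\phi(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}
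\partial\phi(y)$ for the Goldstein subdifferential, which is compact and
convex.

\begin{definition}
A point $x$ is \emph{$(\delta,\eps)$-stationary} for $\phi$ if
$\dist(0,\partial_\delta\phi(x))\le\eps$. It is a \emph{$(\delta,\eps)$-KKT
point} of \eqref{QCP} with multiplier $\lambda\ge0$ if
\[
g^p(x)\le0,\qquad
\dist\big(0,\partial_\delta f(x)+\lambda\,\partial_\delta g^p(x)\big)\le\eps,
\qquad \lambda=0\ \text{ if } g^p(x)<-6L_c\delta .
\]
\end{definition}
The second notion is a version of the Goldstein KKT condition in \cite{GJ}. For
a penalty parameter $\rho>0$, consider the scenario merit function
\begin{equation}\label{eq:merit}
h(x,\xi)=f(x)+\rho\max\{0,\,c(x,\xi)+5L_c\delta\}.
\end{equation}
It is Lipschitz with constant $L=L_f+\rho L_c$, and its $p$-quantile is the
penalty function $f+\rho\max\{0,g^p+5L_c\delta\}$. It is therefore enough to
minimize a quantile without constraints. From now on $h$ is any function as in
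the following assumption, and $Q^p(x)$ is the $p$-quantile of $h(x,\xi)$.

\begin{assumption}\label{ass}
The function $h(x,\xi)$ is measurable in $\xi$ and $L$-Lipschitz in $x\in\R^n$.
We are given $0<\tau<\alpha<1$, $\delta>0$, $0<\eps\le L$, a point $x^0$, and a
finite number
\[
\Delta\ge\max\Big\{L\delta,\;Q^{1-\alpha+\tau}(x^0)-\inf_xQ^{1-\alpha}(x)\Big\}.
\]
\end{assumption}
We keep the notation $I=[1-\alpha,1-\alpha+\tau]$.

\section{Sample-Based Approximation of a Single Quantile}\label{sec:sample}
Let $q_1(x)\le\dots\le q_N(x)$ be the sorted values of
$h(x,\xi_1),\dots,h(x,\xi_N)$. Each $q_k$ is $L$-Lipschitz. The true level of
$q_k(x)$ fluctuates with $x$, whereas stationarity refers to one level on a
whole neighborhood. We control this fluctuation with the relative deviation
inequalities of Vapnik and Chervonenkis.

\begin{theorem}[{\cite[Theorem 5.1]{BBL}}]\label{thm:vc}
Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Let
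$\mathcal A$ be a class of sets that picks out at most $S$ subsets of any $2N$
points. With probability at least $1-\gamma'$,
\[
P(A)-P_N(A)\le2\sqrt{P(A)\log(4S/\gamma')/N}\qquad\forall A\in\mathcal A .
\]
The same statement holds with $P$ and $P_N$ interchanged.
\end{theorem}

Fix a ball $\BB=B(x^0,R)$, an accuracy $\theta>0$ and $\gamma\in(0,1)$. Define
\begin{equation}\label{eq:D}
D=\Big\lceil 8n\log\Big(1+\frac{8LR}{\theta}\Big)+8\log(2N+1)
+4\log\frac{16}{\gamma}\Big\rceil,\qquad \eta=3\sqrt{\alpha D/N}.
\end{equation}

\begin{theorem}\label{thm:sandwich}
Suppose Assumption~\ref{ass} holds and $D\le\alpha N$. With probability at
least $1-\gamma/2$, the following hold for all ranks $k\ge(1-\alpha)N$.

\noindent{\rm(a)} Let $p\in I$. If $p\le k/N-\eta$, then $Q^p\le q_k+\theta$ on
$\BB$. If $p>k/N+\eta$, then $Q^p\ge q_k-\theta$ on $\BB$.

\noindent{\rm(b)} Suppose $[k/N-\eta,k/N+\eta]\subseteq I$. Let
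$Y\subseteq\BB$ be any nonempty set on which every $h(\cdot,\xi_i)$ has
oscillation at most $b$. Let $e\ge D$ be an integer with
$w=\lceil20\sqrt{De}\,\rceil<k$. Assume that either $N-k\le e$, or some rank
$j\le k+e+1$ satisfies $q_j>q_k+2b+3\theta$ on $Y$. Then there is a level $p$
with $|p-k/N|\le\eta$ such that
\begin{equation}\label{eq:sandwich}
q_{k-w}(y)-\theta\le Q^p(y)\le q_k(y)+\theta\qquad\forall y\in Y .
\end{equation}
\end{theorem}
\begin{proof}
Take a $\theta/(4L)$-net $\mathcal N$ of $\BB$ with
$|\mathcal N|\le(1+8LR/\theta)^n$. Assign to each $y\in\BB$ a nearest net point
$z(y)$. To break ties, attach to each scenario an independent uniform variable
$U\in[0,1]$ and put $\wt h=h+\theta U/4$. Let $\wt q_k$ and $\wt Q^p$ be the
order statistics and quantiles of $\wt h$. Almost surely the sampled values of
$\wt h$ are distinct at each net point. Since $q_k$ and $Q^p$ are
$L$-Lipschitz,
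\begin{equation}\label{eq:net}
|\wt q_k(z(y))-q_k(y)|\le\theta/2,\qquad |\wt Q^p(z(y))-Q^p(y)|\le\theta/2 .
\end{equation}

Let $P$ be the law of $(\xi,U)$. Apply both parts of Theorem~\ref{thm:vc}, with
$\gamma'=\gamma/4$, to the sets
\[
\{\wt h(z,\cdot)\le t\}\setminus\{\wt h(z',\cdot)\le t'\},\qquad
z,z'\in\mathcal N,\quad t,t'\in[-\infty,\infty].
\]
Here $S\le|\mathcal N|^2(2N+1)^2$. With probability at least $1-\gamma/2$,
every such set $A$ satisfies
\begin{equation}\label{eq:root}
\big|\sqrt{P(A)}-\sqrt{P_N(A)}\big|\le\nu:=\sqrt{D/N}.
\end{equation}
The rest of the proof is deterministic. Put
$A_k(z)=\{\wt h(z,\cdot)\le\wt q_k(z)\}$ and $\pi_k(z)=P(A_k(z))$. Then
$P_N(A_k(z))=k/N$, and
\begin{equation}\label{eq:galois}
\wt Q^p(z)\le\wt q_k(z)\iff p\le\pi_k(z).
\end{equation}

(a) The complement of $A_k(z)$ has empirical measure at most $\alpha$. Hence
\eqref{eq:root} gives $|\pi_k(z)-k/N|\le2\nu\sqrt\alpha+\nu^2\le\eta$. Now use
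\eqref{eq:galois} and \eqref{eq:net}.

(b) Let $z,z'\in z(Y)$. We claim that $A_k(z')\setminus A_k(z)$ contains at
most $e$ sample points. This is clear if $N-k\le e$. Otherwise, note that each
sampled value of $\wt h$ changes by at most $b+\theta$ between $z$ and $z'$,
and so does $\wt q_k$. The value at $z$ of a sample point in
$A_k(z')\setminus A_k(z)$ therefore lies in
$(\wt q_k(z),\wt q_k(z)+2b+2\theta]$. By hypothesis and \eqref{eq:net},
$\wt q_j(z)>\wt q_k(z)+2b+2\theta$. The rank of that point at $z$ thus lies
strictly between $k$ and $j$, which proves the claim.

The sets $A_k(z)$ and $A_k(z')$ each contain $k$ sample points. So the two set
differences have the same empirical measure $u\le e/N$. By \eqref{eq:root},
\[
|\pi_k(z)-\pi_k(z')|\le(\sqrt u+\nu)^2-\max\{0,\sqrt u-\nu\}^2
\le4\nu\max\{\sqrt u,\nu\}\le\frac{4\sqrt{De}}N .
\]
Since $w\ge4D$, applying \eqref{eq:root} to $A_k(z)\setminus A_{k-w}(z)$ gives
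\[
\pi_k(z)-\pi_{k-w}(z)\ge\frac{(\sqrt w-\sqrt D)^2}{N}\ge\frac{w}{4N}
\ge\frac{5\sqrt{De}}N .
\]
Hence $p=\min_{z\in z(Y)}\pi_k(z)$ satisfies $\pi_{k-w}(z)<p\le\pi_k(z)$ for
all $z\in z(Y)$. The proof of (a) gives $|p-k/N|\le\eta$, and
\eqref{eq:sandwich} follows from \eqref{eq:galois} and \eqref{eq:net}.
\end{proof}

Part (a) loses about $\sqrt{\alpha DN}$ ranks, while part (b) loses only about
$\sqrt{De}$. The set $Y$ and the numbers $b$ and $e$ may depend on the sample.

\section{Merit Functions Based on Order Statistics}\label{sec:merit}
We now fix the parameters. Let $X=2nNL\Delta/(\gamma\delta\eps^2)$, and let
$C_0$ and $C_1$ be large absolute constants. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\sqrt{C_0\log X},\quad \zeta=e^{-\ell^2/2},\quad
\beta=\frac{\delta}{\sqrt n+\ell},\quad
\theta=\frac{\beta\eps}{12\ell},\quad
\sigma=\frac{\theta\eps}{48L},\quad H=7L\beta\ell,\\
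T=\lceil2N\Delta/\sigma\rceil+1,\qquad R=(T+1)\delta,\qquad
m=\lceil C_1n\ell^4L^4/\eps^4\rceil .
\end{gathered}
\end{equation}
We will use $2\sigma\le\theta$ and $4\theta\le L\beta\ell\le L\delta$. Each of
$n$, $N$, $L/\eps$, $\Delta/(L\delta)$ and $1/\gamma$ is at most $X$. Both $T$
and $L\delta/\theta$ are $O(X\ell^2)$, so $D=O(n\ell^2)$ in \eqref{eq:D}. Since
$\zeta=X^{-C_0/2}$ and $X\ge2$, a large $C_0$ ensures
\begin{equation}\label{eq:small}
7L(\sqrt n+\ell)(7N\zeta)^{1/4}\le\eps/4,\qquad
2N(n+1)(T+1)\zeta\le\gamma/2 .
\end{equation}
In particular $5N\zeta<1/2$ and $2L\zeta\le\eps/8$.

Let $Z$ be a standard Gaussian vector in $\R^n$. For an $L$-Lipschitz function
$\phi$, put $\phi_\beta(x)=\E\phi(x+\beta Z)$. Then
$|\phi_\beta-\phi|\le L\beta\sqrt n\le L\delta$ and
\[
\nabla\phi_\beta(x)=\E\nabla\phi(x+\beta Z)=\beta^{-1}\E[\phi(x+\beta Z)Z].
\]
The Hessian of $\phi_\beta$ is $\beta^{-1}\E[\nabla\phi(x+\beta Z)Z^\top]$,
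whose norm is at most $L/\beta$. By Gaussian concentration
\cite[Theorem 5.6]{BLM}, a $1$-Lipschitz function of $Z$ exceeds its mean by
more than $\ell$ with probability at most $\zeta$. Thus
\begin{equation}\label{eq:conc}
\P[\beta\norm Z>\delta]\le\zeta,\qquad
\P\big[|\phi(x+\beta Z)-\phi_\beta(x)|>L\beta\ell\big]\le2\zeta .
\end{equation}

The merit function of rank $k$ is $\Phi_k=(q_k)_\beta$. To \emph{evaluate} a
point $x$, we draw fresh independent copies $Z_1,\dots,Z_m$ of $Z$ and compute,
for every $k$,
\[
\wh\Phi_k(x)=\frac1m\sum_{i=1}^mq_k(x+\beta Z_i),\qquad
G_k(x)=\frac1m\sum_{i=1}^m
\frac{q_k(x+\beta Z_i)-q_k(x-\beta Z_i)}{2\beta}\,Z_i .
\]
All ranks share the same directions, so $\wh\Phi_k(x)$ is nondecreasing in $k$.

\begin{proposition}\label{prop:mc}
Given the scenarios and $x$, with probability at least $1-2N(n+1)\zeta$,
\begin{equation}\label{eq:mc}
|\wh\Phi_k(x)-\Phi_k(x)|\le\sigma,\qquad
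\norm{G_k(x)-\nabla\Phi_k(x)}\le\eps/8\qquad\forall k .
\end{equation}
\end{proposition}
\begin{proof}
Both estimators are unbiased. The first is an $L\beta/\sqrt m$-Lipschitz
function of $(Z_1,\dots,Z_m)$. Its error exceeds $L\beta\ell/\sqrt m\le\sigma$
with probability at most $2\zeta$.

The difference quotient in $G_k$ is an odd $L$-Lipschitz function of $Z_i$, so
its sub-Gaussian norm is $O(L)$. Its product with a coordinate of $Z_i$ has
subexponential norm $O(L)$. By Bernstein's inequality
\cite[Lemma 2.7.7 and Theorem 2.8.1]{Vershynin}, a given coordinate of $G_k(x)$
errs by more than $\eps/(8\sqrt n)$ with probability at most
$2\exp(-\Omega(m\eps^2/(nL^2)))\le2\zeta$. A union bound finishes the proof.
\end{proof}

The next result transfers stationarity from $\Phi_k$ to a true quantile.

\begin{proposition}\label{prop:transfer}
Let $Y\subseteq B(x,\delta)$ be a closed set with
$\P[x+\beta Z\notin Y]\le5N\zeta$, and suppose \eqref{eq:sandwich} holds on $Y$
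for some $k$, $w$ and $p$. If $\norm{\nabla\Phi_k(x)}\le3\eps/8$ and
$\Phi_k(x)-\Phi_{k-w}(x)\le2\theta$, then $x$ is $(\delta,\eps)$-stationary for
$Q^p$.
\end{proposition}
\begin{proof}
Write $d=q_k-Q^p$ and $y=x+\beta Z$. On $Y$ we have
$|d|\le q_k-q_{k-w}+\theta$, and the right side is nonnegative everywhere.
Hence $\E[|d(y)|\mathbf 1_{y\in Y}]\le3\theta$. In particular
$|d(y_0)|\le6\theta\le L\delta$ at some $y_0\in Y$. Since $d$ is
$2L$-Lipschitz, $|d(y)|\le3L\delta+2L\beta\norm Z$, and so
$(\E\, d(y)^2)^{1/2}\le5L\delta$.

Fix a unit vector $v$. The event $\{y\notin Y\}\cup\{|v^\top Z|>\ell\}$ has
probability at most $7N\zeta$. On that event we use H\"older's inequality with
exponents $2,4,4$. This gives
\[
|\E[d(y)\,v^\top Z]|\le3\theta\ell+5L\delta\cdot3^{1/4}(7N\zeta)^{1/4}
\le\beta\eps/2,
\]
where the last step uses \eqref{eq:small}. Therefore
$\norm{\nabla d_\beta(x)}\le\eps/2$ and $\norm{\E\nabla Q^p(y)}\le7\eps/8$.

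The conditional mean $\E[\nabla Q^p(y)\mid y\in B(x,\delta)]$ belongs to
$\partial_\delta Q^p(x)$. By \eqref{eq:conc}, it differs from
$\E\nabla Q^p(y)$ by at most $2L\zeta\le\eps/8$.
\end{proof}

\section{Algorithm}\label{sec:alg}
Let $\kappa\in(0,1/2]$ be the fraction of levels that may be left unsolved. If
only one solution is wanted, take $\kappa=1/2$. The algorithm works with the
ranks
\[
\K=\{k\in\mathbb Z:\ 1-\alpha+\kappa\tau/4\le k/N\le1-\alpha+\tau-\kappa\tau/4\}.
\]
It keeps a pool of evaluated points, and each rank takes the best point in the
pool as its incumbent. Each entry of the pool is evaluated once, and its
estimates are stored.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{Scenarios $\xi_1,\dots,\xi_N$, the point $x^0$, and the parameters
\eqref{eq:params}.}
Evaluate $x^0$ and place it in the pool.\;
\For{$t=1,\dots,T$}{
For each $k\in\K$, let $x_k$ minimize $\wh\Phi_k$ over the pool, and set
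$V_k\gets\wh\Phi_k(x_k)$.\;
\lIf{$\norm{G_k(x_k)}\le\eps/4$ for all $k\in\K$}{\Return
$(x_k,V_k)_{k\in\K}$}
Choose $k\in\K$ with $\norm{G_k(x_k)}>\eps/4$.\;
Evaluate $x_k-\frac{\beta\eps}{8L}\,G_k(x_k)/\norm{G_k(x_k)}$ and add it to the
pool.\;
}
\caption{Finite-difference descent on the empirical frontier\label{alg}}
\end{algorithm}

The algorithm uses at most $2mN(T+1)$ evaluations of $h$. This count and the
number of arithmetic operations are polynomial in $n$, $N$, $L/\eps$,
$\Delta/(L\delta)$ and $\log(1/\gamma)$. Because the pool is shared,
\begin{equation}\label{eq:frontier}
V_k\text{ is nondecreasing in }k,\qquad
\wh\Phi_j(x_k)\ge V_j\quad\forall j,k\in\K .
\end{equation}

The returned values determine which incumbents to trust. Put
$V_{\max}=\max_{j\in\K}V_j$ and
\[
e_k=\begin{cases}
\max\big\{D,\ \#\{j\in\K:\ j>k,\ V_j\le V_k+H\}\big\}
&\text{if }V_k+H<V_{\max},\\
\lceil\alpha N\rceil&\text{otherwise.}
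\end{cases}
\]
Let $w_k=\lceil20\sqrt{De_k}\,\rceil$ and $\bar w=\lceil2\eta N\rceil+2$.

\begin{definition}\label{def:cert}
A rank $k\in\K$ is \emph{$w$-flat} if $k-w\in\K$ and $V_k-V_{k-w}\le\theta$. It
is \emph{certified} if it is $w_k$-flat, and \emph{calibrated} if it is
$\bar w$-flat.
\end{definition}
Both properties can be checked from the output alone.

\section{Convergence Analysis}\label{sec:conv}
We first prove termination (Section~\ref{sec:term}). We then show that most
ranks pass the tests of Definition~\ref{def:cert}, and that these ranks give
stationary points (Section~\ref{sec:guar}). Finally we return to \eqref{CCP}
(Section~\ref{sec:kkt}).

With $C$ a large absolute constant, the two sample size conditions are
\begin{align}
N&\ge\frac{C\ell^6}{\kappa^2}\left(\frac{n^{3/2}L\Delta}{\tau\delta\eps^2}
+\frac{n\alpha L^2}{\tau^2\eps^2}\right),\label{eq:Na}\\
N&\ge\frac{C\ell^6}{\kappa^2}\cdot
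\frac{n^2\alpha\Delta^2}{\tau^2\delta^2\eps^2}.\label{eq:Nb}
\end{align}
The right sides depend on $N$ only through the logarithm in $\ell$. Either
condition implies $N\ge Cn\ell^2\alpha/(\kappa\tau)^2$, and hence
\begin{equation}\label{eq:basic}
D\le\alpha N,\qquad\eta\le\kappa\tau/8,\qquad
(1-3\kappa/4)\tau N\le|\K|\le\tau N .
\end{equation}

Let $\mathcal E$ be the event that the conclusions of
Theorem~\ref{thm:sandwich} hold and that \eqref{eq:mc} holds at every evaluated
point. At most $T+1$ points are evaluated, each with fresh directions. So
Proposition~\ref{prop:mc} and \eqref{eq:small} give
$\P[\mathcal E]\ge1-\gamma$. Steps are shorter than $\delta$, so
$B(x,\delta)\subseteq\BB$ for every point $x$ in the pool.

\subsection{Finite termination}\label{sec:term}
\begin{lemma}\label{lem:term}
Suppose Assumption~\ref{ass} and \eqref{eq:basic} hold. On $\mathcal E$,
Algorithm~\ref{alg} returns an output. All the values $V_k$ lie in one interval
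of length $4\Delta$, and
\begin{equation}\label{eq:Vup}
V_k\le Q^{1-\alpha+\tau}(x^0)+L\delta+\theta+\sigma .
\end{equation}
\end{lemma}
\begin{proof}
For $k\in\K$, Theorem~\ref{thm:sandwich}(a) and $\eta\le\kappa\tau/8$ give
\[
Q^{1-\alpha}-\theta\le q_k\le Q^{1-\alpha+\tau}+\theta\quad\text{on }\BB .
\]
On the pool, $|\wh\Phi_k-q_k|\le L\delta+\sigma$. So at every iteration
\eqref{eq:Vup} holds and $V_k\ge\inf Q^{1-\alpha}-L\delta-\theta-\sigma$. These
two bounds differ by at most $\Delta+3L\delta\le4\Delta$.

Consider a step of length $s=\beta\eps/(8L)$ taken for rank $k$. By
\eqref{eq:mc}, the derivative of $\Phi_k$ at $x_k$ in the direction of the step
is at most $-\eps/8$. Hence $\Phi_k$ decreases by at least
\[
\frac{s\eps}8-\frac{Ls^2}{2\beta}=\frac{\beta\eps^2}{128L}\ge4\sigma,
\]
and $V_k$ decreases by at least $2\sigma$. No $V_j$ ever increases. The number
of steps is therefore at most $4N\Delta/(2\sigma)\le T-1$.
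\end{proof}

\subsection{Probability guarantee along the frontier}\label{sec:guar}
The following count takes the place of a density assumption.

\begin{lemma}\label{lem:count}
Let $(V_k)_{k\in\K}$ be nondecreasing with range at most $4\Delta$. Under
\eqref{eq:Na}, at least $(1-\kappa)\tau N$ ranks are certified. Under
\eqref{eq:Nb}, at least $(1-\kappa)\tau N$ ranks are calibrated.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, it suffices to show that at most $\kappa\tau N/4$ ranks
fail the test in question. Put rank $k$ in cell $i$ if
$i\theta\le V_k<(i+1)\theta$. Each cell consists of consecutive ranks. Let $M$
be the number of cells from the lowest occupied one to the highest, and let
$r=\lceil H/\theta\rceil+1$. By \eqref{eq:params},
\begin{equation}\label{eq:Mr}
M\le\frac{4\Delta}\theta+2=O\Big(\frac{\ell^2\sqrt n\,\Delta}{\delta\eps}\Big),
\qquad r=O\Big(\frac{\ell^2L}{\eps}\Big).
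\end{equation}
If $k$ and $k-w$ lie in the same cell, then $k$ is $w$-flat. So a rank that is
not $w$-flat is among the first $w$ ranks of its cell.

It follows that at most $M\bar w=O(M\sqrt{\alpha DN})$ ranks are not
calibrated. This is at most $\kappa\tau N/4$ once $N$ exceeds a constant times
$\alpha DM^2/(\kappa\tau)^2$. That holds under \eqref{eq:Nb}, since
$D=O(n\ell^2)$.

For certification, let $s_i$ be the number of ranks in cells
$i,\dots,i+r-1$. Then $\sum_is_i\le r|\K|\le r\tau N$. Suppose $k$ lies in a
cell $i$ that is not among the top $r$ of the $M$ cells. Then
$V_k+H<(i+r)\theta\le V_{\max}$, so $e_k\le\max\{D,s_i\}$. In the top $r$ cells
we use $e_k\le2\alpha N$. A cell contains at most as many uncertified ranks as
its largest $w_k$, and $w_k\le21\sqrt{De_k}$. By the Cauchy--Schwarz
inequality, the number of uncertified ranks is at most
\[
21\Big(MD+\sum_i\sqrt{Ds_i}+r\sqrt{2\alpha DN}\Big)
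\le21\Big(MD+\sqrt{DMr\tau N}+r\sqrt{2\alpha DN}\Big).
\]
This is at most $\kappa\tau N/4$ once $N$ exceeds a constant times
$D\kappa^{-2}(Mr/\tau+\alpha r^2/\tau^2)$. By \eqref{eq:Mr}, that holds under
\eqref{eq:Na}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let the law of $\xi$ be arbitrary.

\noindent{\rm(a)} If $N$ satisfies \eqref{eq:Na}, the following holds with
probability at least $1-\gamma$. Algorithm~\ref{alg} returns at least
$(1-\kappa)\tau N$ certified ranks. For each certified rank $k$ there is a
level $p\in I$, with $|p-k/N|\le\eta$, such that $x_k$ is
$(\delta,\eps)$-stationary for $Q^p$.

\noindent{\rm(b)} If $N$ satisfies \eqref{eq:Nb}, the following holds with
probability at least $1-\gamma$. For each calibrated rank $k$, the point $x_k$
is $(\delta,\eps)$-stationary for $Q^p$ at every level
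\[
p\in I_k:=[(k-1)/N-\eta,\ k/N-\eta]\subseteq I .
\]
These intervals cover $I$ except for a set of measure at most $\kappa\tau$.

\noindent In both cases the pairs $(x_k,p)$ also satisfy
\begin{equation}\label{eq:descent}
Q^p(x_k)\le Q^{1-\alpha+\tau}(x^0)+4L\delta .
\end{equation}
\end{theorem}
\begin{proof}
We work on $\mathcal E$. Lemmas~\ref{lem:term} and~\ref{lem:count} give the
numbers of certified and calibrated ranks. They also give the covering claim,
since the $I_k$ have length $1/N$ and disjoint interiors.

Fix $k\in\K$ and write $x=x_k$. The stopping rule and \eqref{eq:mc} give
$\norm{\nabla\Phi_k(x)}\le3\eps/8$. By \eqref{eq:frontier} and \eqref{eq:mc},
\begin{equation}\label{eq:key}
\Phi_j(x)-\Phi_k(x)\ge V_j-V_k-2\sigma\qquad\forall j\in\K .
\end{equation}
If $k$ is $w$-flat, taking $j=k-w$ gives $\Phi_k(x)-\Phi_{k-w}(x)\le2\theta$.

Let $Y$ be the set of $y\in B(x,\delta)$ such that
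$|\phi(y)-\phi_\beta(x)|\le L\beta\ell$ for each of the $2N$ functions
$\phi=h(\cdot,\xi_i)$ and $\phi=q_j$. By \eqref{eq:conc},
$\P[x+\beta Z\notin Y]\le5N\zeta$. In view of Proposition~\ref{prop:transfer},
stationarity follows once we verify \eqref{eq:sandwich} on $Y$.

(a) Let $k$ be certified. We apply Theorem~\ref{thm:sandwich}(b) with
$b=2L\beta\ell$, $e=e_k$ and $w=w_k$. We have $w_k<k$ because $k-w_k\in\K$, and
$[k/N-\eta,k/N+\eta]\subseteq I$ by \eqref{eq:basic}. If $V_k+H\ge V_{\max}$,
then $e_k\ge N-k$ and the theorem applies. Otherwise, let $j$ be the first rank
in $\K$ with $V_j>V_k+H$. Then $j\le k+e_k+1$. By \eqref{eq:key}, every
$y\in Y$ satisfies
\[
q_j(y)-q_k(y)>H-2\sigma-2L\beta\ell=5L\beta\ell-2\sigma\ge2b+3\theta .
\]
So the theorem applies again, and it provides the level $p$.

(b) Let $k$ be calibrated and $p\in I_k$. Since $\bar w-1>2\eta N$, we have
$(k-\bar w)/N+\eta<p\le k/N-\eta$. Both $k$ and $k-\bar w$ belong to $\K$, so
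$p\in I$. Theorem~\ref{thm:sandwich}(a), applied to these two ranks, gives
\eqref{eq:sandwich} with $w=\bar w$.

Finally, take any $y\in Y$. In both cases
\[
Q^p(x)\le Q^p(y)+L\delta\le q_k(y)+\theta+L\delta
\le V_k+2L\delta+\theta+\sigma ,
\]
and \eqref{eq:Vup} yields \eqref{eq:descent}.
\end{proof}

\begin{remark}
The proofs use Lipschitz continuity only for the $N$ sampled functions and for
the quantiles $Q^p$ with $p\in I$. If these quantiles are $L$-Lipschitz, the
theorem therefore allows an unbounded random Lipschitz constant. One adds to
$\gamma$ the probability that some sampled function is not $L$-Lipschitz. This
covers linear constraints with Gaussian coefficients, with $L$ growing like
$\sqrt{\log N}$.
\end{remark}

\subsection{KKT points and almost sure convergence}\label{sec:kkt}
\begin{corollary}\label{cor:kkt}
Let $h$ be the merit function \eqref{eq:merit}, and let $(x,p)$ be any pair
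provided by Theorem~\ref{thm:main}. Then either $x$ is feasible for \eqref{CCP}
and is a $(\delta,\eps)$-KKT point of \eqref{QCP} with multiplier
$\lambda\le\rho$, or
\begin{equation}\label{eq:infeas}
g^p(x)>0\quad\text{and}\quad
\dist(0,\partial_\delta g^p(x))\le(L_f+\eps)/\rho .
\end{equation}
Each of the following conditions excludes \eqref{eq:infeas}.
\begin{enumerate}
\item[\rm(i)] There is $\mu>0$ with $\dist(0,\partial_\delta g^p(y))\ge\mu$
whenever $p\in I$ and $g^p(y)>0$, and $\rho>(L_f+\eps)/\mu$.
\item[\rm(ii)] $g^{1-\alpha+\tau}(x^0)\le-5L_c\delta$ and
$\rho\ge(f(x^0)-\inf f+4L_f\delta)/(L_c\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By the sum and chain rules \cite[Section 2.3]{Clarke}, each element of
$\partial Q^p(y)$ has the form $u+\lambda v$ with $u\in\partial f(y)$,
$v\in\partial g^p(y)$ and $\lambda\in[0,\rho]$. Here $\lambda=0$ if
$g^p(y)<-5L_c\delta$, and $\lambda=\rho$ if $g^p(y)>-5L_c\delta$.

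Stationarity gives a convex combination $\sum_it_i(u_i+\lambda_iv_i)$ of such
elements, taken at points of $B(x,\delta)$, with norm at most $\eps$. It equals
$u+\lambda v$ with $\lambda=\sum_it_i\lambda_i$, $u\in\partial_\delta f(x)$ and
$v\in\partial_\delta g^p(x)$. If $g^p(x)<-6L_c\delta$, then every $\lambda_i$
is zero. So $x$ is a $(\delta,\eps)$-KKT point whenever $g^p(x)\le0$, and it is
then feasible for \eqref{CCP} because $p\ge1-\alpha$. If $g^p(x)>0$, then
$\lambda=\rho$, which gives \eqref{eq:infeas}.

Condition (i) contradicts \eqref{eq:infeas} directly. Under (ii),
\eqref{eq:descent} gives
\[
\rho\,(g^p(x)+5L_c\delta)\le f(x^0)-\inf f+4(L_f+\rho L_c)\delta
\le5\rho L_c\delta ,
\]
so $g^p(x)\le0$.
\end{proof}

Under the constraint qualification (i), $\rho$ can be chosen independently of
the accuracy, and the rates of Theorem~\ref{thm:main} apply to \eqref{CCP}.
Condition (ii) needs no constraint qualification. There $\rho$ grows like
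$1/\delta$, and the complexity remains polynomial.

\begin{corollary}\label{cor:ae}
Fix $h$, $I$ and $\Delta$ as in Assumption~\ref{ass}. For each large $j$, run
Algorithm~\ref{alg} with $\delta=\eps=2^{-j}$, $\gamma=\kappa=j^{-2}$, and the
least $N$ satisfying \eqref{eq:Nb}, so that $N=\wt O(\eps^{-4})$. Almost
surely, the following holds for Lebesgue-almost every $p\in I$. For all large
$j$, run $j$ has a calibrated rank $k$ with $p\in I_k$. Its incumbent
$x^{(j)}$ is $(2^{-j},2^{-j})$-stationary for $Q^p$, and every limit point
$x^*$ of $\{x^{(j)}\}$ satisfies $0\in\partial Q^p(x^*)$.
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, almost surely Theorem~\ref{thm:main}(b) holds for
all large $j$. The uncovered sets then have summable Lebesgue measure, so
almost every $p$ lies in only finitely many of them. For such $p$ and any
$r>0$, we have
$\partial_{2^{-j}}Q^p(x^{(j)})\subseteq\partial_rQ^p(x^*)$ for infinitely many
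$j$. Hence $0\in\bigcap_{r>0}\partial_rQ^p(x^*)=\partial Q^p(x^*)$.
\end{proof}

\section{Lower Bounds on the Sample Size}\label{sec:lower}
The bounds in this section apply to every randomized procedure that knows $h$
and observes $\xi_1,\dots,\xi_N$. Its computation is unrestricted.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. Let
$\alpha\le1/2$, $\tau\le\alpha/2$, $L\delta\le c_*\Delta$ and
$\eps\le c_*L/\log(\Delta/(L\delta))$. Consider a procedure that succeeds with
probability greater than $3/4$ on every instance satisfying
Assumption~\ref{ass} with these parameters.

\noindent{\rm(a)} If $n\ge2$ and success means returning a point that is
$(\delta,\eps)$-stationary for $Q^p$ at some $p\in I$, then
\[
N\ge\frac{c_*L\Delta}{\tau\delta\eps^2\log(\Delta/(L\delta))}.
\]
This remains true if we admit only instances in which $h(x,\xi)$ has a smooth
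positive density and each $Q^p$, $p\in I$, is smooth with
$\norm{\nabla^2Q^p}=O(\eps/\delta)$.

\noindent{\rm(b)} If success means returning a pair $(x,p)$ with $p\in I$ such
that $x$ is $(\delta,\eps)$-stationary for $Q^p$, then
$N\ge c_*\alpha\Delta^2/(\tau\delta\eps)^2$.

\noindent{\rm(c)} No finite $N$ suffices at the prescribed level $1-\alpha$ for
all $L$-Lipschitz instances with
$Q^{1-\alpha}(x^0)-\inf Q^{1-\alpha}\le\Delta$.
\end{theorem}
\begin{proof}
Take $x^0=0$. In this proof $x_1$ and $x_2$ denote coordinates of $x$, and the
instances ignore any further coordinates.

Part (a). Replacing $h$ by $2h(\delta x,\xi)/(L\delta)$, we may assume that
$\delta=1$ and $L=2$. Then $\Delta$ is large and $\eps\log\Delta$ is small. Let
$K$ be a large absolute constant, fixed below, and set $a=K\eps$ and
$\Delta'=\Delta/3$. For small $c_*$ we have $a\le1/K$ and $\Delta'\ge6K^2$.

\emph{The instances.} Let $\chi\ge0$ be a smooth function supported in
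$[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Let
$J=\{-1,0,\dots,\lceil\Delta'/K^2\rceil+1\}$. For $\omega\in\{\pm1\}^J$, put
\[
\mu_\omega(z)=a\sum_{j\in J}\omega_j\,\chi(z/K^2-j).
\]
Then $|\mu_\omega|\le a$ and $|\mu_\omega'|=O(a/K^2)$.

A scenario is a pair $\xi=(z,s)\in\R\times\{\pm1\}$. The variable $z$ has a
fixed smooth positive density that equals $\tau/\Delta'$ on
$[-3K^2,\Delta'+3K^2]$, and $\P[z\le0]=1-\alpha$. Such a density exists because
$3K^2\tau/\Delta'\le\tau/2\le\alpha/4$. For $p\in I$, the $p$-quantile $z_p$ of
$z$ lies in $[0,\Delta']$. The sign $s$ has conditional mean $\mu_\omega(z)$
given $z$. Define
\begin{gather*}
\psi(u)=\sqrt{K^2+u^2}-K,\qquad\varphi(u)=K\arctan(u/K),\\
F(x,w)=w+a\psi(x_1-w)+4a\psi(x_2),\qquad h(x,\xi)=F(x,\,z+s\varphi(x_2)).
\end{gather*}
Note that $|\psi'|,|\varphi'|\le1$, $|\psi''|,|\varphi''|\le1/K$ and
$|\varphi|<2K$. The Lipschitz constant of $h$ is at most $1+6a\le2$.

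Fix $\omega$ and $p\in I$. For $|u|<2K$, let $W(u)$ be the $p$-quantile of
$z+su$. Then $|W(u)-z_p|\le|u|$, so the density of $z$ equals $\tau/\Delta'$
near $W(u)\pm u$. Differentiating $\P[z+su\le W(u)]=p$ gives
\begin{equation}\label{eq:Wprime}
W'(u)=\frac{\mu_-+\mu_+}{2+\mu_--\mu_+},\qquad\mu_\pm=\mu_\omega(W(u)\pm u).
\end{equation}
Since $F(x,\cdot)$ is increasing, $Q^p(x)=F(x,w(x_2))$ with $w=W\circ\varphi$.
Thus $Q^p(0)\le2\Delta'$ and $Q^p\ge-2K$, so Assumption~\ref{ass} holds.
Moreover,
\begin{equation}\label{eq:partials}
\begin{aligned}
\partial_1Q^p(x)&=a\psi'(x_1-w(x_2)),\\
\partial_2Q^p(x)&=\big(1-a\psi'(x_1-w(x_2))\big)\,W'(\varphi(x_2))\,
\varphi'(x_2)+4a\psi'(x_2).
\end{aligned}
\end{equation}
By \eqref{eq:Wprime}, $W$ is smooth with $W',W''=O(a)$. Hence
$\norm{\nabla^2Q^p}=O(a)$, which is $O(\eps/\delta)$ in the original units. The
density of $h(x,\xi)$ is smooth and positive because $F(x,\cdot)$ is a
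diffeomorphism.

\emph{A stationary point reveals one sign.} Let $x$ be $(1,\eps)$-stationary
for $Q^p$. The first term of $\partial_2Q^p$ is at most $2a$ in absolute value,
and $\pm\psi'(u)\ge1/\sqrt2$ when $\pm u\ge K$. Therefore
\[
|x_2|\le K+1,\qquad|x_1-w(x_2)|\le K+2,
\]
since otherwise one partial derivative would have constant sign and magnitude
above $a/2>\eps$ on $B(x,1)$. In particular $x_1\in[-K^2,\Delta'+K^2]$.

For $y\in B(x,1)$, the points $w(y_2)\pm\varphi(y_2)$ lie within $4K$ of $x_1$.
So \eqref{eq:Wprime} and \eqref{eq:partials} give
\[
\partial_2Q^p(y)=\mu_\omega(x_1)\varphi'(x_2)+4a\psi'(x_2)+O(a/K),
\]
with an implied constant independent of $K$. Since $\eps=a/K$ and
$\varphi'(x_2)\ge1/5$, we can fix $K$ so large that stationarity forces
\begin{equation}\label{eq:reveal}
\big|\mu_\omega(x_1)+4a\psi'(x_2)/\varphi'(x_2)\big|<a/2 .
\end{equation}
This condition does not involve $p$. Let $j(x)$ be the least $j\in J$ with
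$\chi(x_1/K^2-j)\ge1/2$, and let $\omega^j$ be $\omega$ with coordinate $j$
flipped. Flipping coordinate $j(x)$ changes $\mu_\omega(x_1)$ by at least $a$.
By \eqref{eq:reveal}, $x$ cannot be a successful output for both $\omega$ and
$\omega^{j(x)}$.

\emph{No sign can be learned.} The procedure chooses $j(x)$ after seeing the
data, so we must control all coordinates at once. Let
\[
\Lambda_j(z,s)=\log\frac{1+s\mu_\omega(z)}{1+s\mu_{\omega^j}(z)} .
\]
This vanishes unless $z$ lies in an interval of probability
$2K^2\tau/\Delta'$, and $|\Lambda_j|\le3a$. Under $\omega$, its conditional
mean given $z$ is a Kullback--Leibler divergence. It is bounded by the
corresponding $\chi^2$-divergence, which is at most $4a^2/(1-a^2)\le5a^2$.

Set $t=2\log_2(4|J|)=O(\log\Delta)$. For small $c_*$ we have $10a^2t^2\le1$.
Hoeffding's lemma gives
$\E[e^{t\Lambda_j}\mid z]\le e^{10a^2t^2}\le1+20a^2t^2$, and therefore
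\[
\P_\omega\Big[\sum_{i=1}^N\Lambda_j(\xi_i)>\log2\Big]
\le2^{-t}\exp\Big(\frac{40NK^2\tau a^2t^2}{\Delta'}\Big).
\]
Suppose $N$ is below the claimed bound. For small $c_*$ the right side is at
most $2^{-t/2}=1/(4|J|)$. So with probability at least $3/4$, the likelihood of
the data under every $\omega^j$ is at least half of its likelihood under
$\omega$. Call this event $\mathcal G$.

Draw $\omega$ uniformly. For fixed data and a fixed output $x$, the map
$\omega\mapsto\omega^{j(x)}$ is an involution that sends successes to failures.
Hence $\P[\text{success},\mathcal G]\le2\,\P[\text{failure}]$. It follows that
$\P[\text{success}]\le1/4+2(1-\P[\text{success}])$, that is,
$\P[\text{success}]\le3/4$. This proves (a).

Part (b). We return to the original units. Put $\Delta'=\Delta/5$ and
$u=5\eps\delta\tau/\Delta'\le\tau/2$. For $i\in\{0,1\}$, let $P_i$ be the law on
$\R$ with an atom of mass $1-\alpha-iu$ at $0$, density $\tau/\Delta'$ on
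$(0,3\Delta'/2)$, and an atom of mass $\alpha-3\tau/2+iu$ at $2\Delta'$. For
$p\in I$, its $p$-quantile is $z_p=(p-1+\alpha+iu)\Delta'/\tau$.

Let $h(x,z)=2z+|2\eps x_1-z|$. This function is $2\eps$-Lipschitz in $x$ and
increasing in $z$. Hence $Q^p(x)=2z_p+|2\eps x_1-z_p|\ge0$ and
$Q^p(0)\le9\Delta'/2$, so Assumption~\ref{ass} holds. A point is
$(\delta,\eps)$-stationary only if $|x_1-z_p/(2\eps)|\le\delta$. The values of
$z_p/(2\eps)$ under $P_0$ and $P_1$ differ by $5\delta/2$. So no pair $(x,p)$
succeeds under both laws.

The $\chi^2$-divergence of $P_1$ from $P_0$ is
$u^2/(1-\alpha)+u^2/(\alpha-3\tau/2)\le5u^2/\alpha$. If
$N\le\alpha/(10u^2)$, Pinsker's inequality bounds the total variation distance
between the two sample laws by $1/2$. The two success probabilities then sum to
at most $3/2$. This proves (b).

Part (c). A procedure for the prescribed level solves the task in (b) for every
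$\tau$, by reporting $p=1-\alpha$. Let $\tau\to0$.
\end{proof}

\begin{remark}
The bounds carry over to KKT points. Consider minimizing $t$ subject to
$\P[h(x,\xi)-t\le0]\ge1-\alpha$. Here $g^p(x,t)=Q^p(x)-t$, so the constraint
qualification in Corollary~\ref{cor:kkt}(i) holds with $\mu=1$. A
$(\delta,\eps)$-KKT point satisfies $\norm{(\lambda v,1-\lambda)}\le\eps$ for
some $v\in\partial_\delta Q^p(x)$. For $\eps\le1/2$ this makes $x$ a
$(\delta,2\eps)$-stationary point of $Q^p$.
\end{remark}

\section{Concluding Remarks}
Finite differences of empirical quantiles solve Lipschitz chance-constrained
programs to approximate first-order optimality under any distribution, provided
that the risk level may be tightened slightly. In fixed dimension $n\ge2$ and
at high accuracy, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the
number of scenarios up to logarithms. It is $L\Delta/(\tau\delta\eps^2)$ if the
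level need only exist, and $\alpha\Delta^2/(\tau\delta\eps)^2$ if it must be
reported.

Three questions remain open. The lower bounds do not grow with $n$, so the
correct power of the dimension is unknown. The number of function evaluations
in Algorithm~\ref{alg} is a polynomial of high degree, and we do not claim that
it is optimal. Finally, we have treated one joint chance constraint. With
several separate chance constraints the merit function is no longer a single
quantile, and the faster rate would need a new argument.

\begin{thebibliography}{99}\small
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi, \emph{Theory of
classification: A survey of some recent advances}, ESAIM Probab. Stat., 9
(2005), pp.~323--375.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.
\bibitem{BK} G.~Buzaglo and G.~Kornowski, \emph{Optimal algorithms for
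nonsmooth nonconvex stochastic optimization with constraints},
arXiv:2610.13787, 2026.
\bibitem{CG} M.~C. Campi and S.~Garatti, \emph{A sampling-and-discarding
approach to chance-constrained optimization: Feasibility and optimality},
J. Optim. Theory Appl., 148 (2011), pp.~257--280.
\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis},
Wiley, 1983.
\bibitem{CLP} Y.~Cui, J.~Liu, and J.-S. Pang, \emph{Nonconvex and nonsmooth
approaches for affine chance-constrained stochastic programs},
arXiv:2203.00175, 2022.
\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona, \emph{Optimal stochastic
non-smooth non-convex optimization through online-to-non-convex conversion},
ICML, 2023.
\bibitem{Goldstein} A.~A. Goldstein, \emph{Optimization of Lipschitz continuous
functions}, Math. Program., 13 (1977), pp.~14--22.
\bibitem{GJ} B.~Grimmer and Z.~Jia, \emph{Goldstein stationarity in Lipschitz
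constrained optimization}, arXiv:2310.03690, 2023.
\bibitem{Hong} L.~J. Hong, \emph{Estimating quantile sensitivities}, Oper.
Res., 57 (2009), pp.~118--130.
\bibitem{HSF} J.~Hu, M.~Song, and M.~C. Fu, \emph{Quantile optimization via
multiple timescale local search for black-box functions}, arXiv:2308.07607,
2023.
\bibitem{Jeanjean} L.~Jeanjean, \emph{On the existence of bounded Palais--Smale
sequences and application to a Landesman--Lazer-type problem set on $\R^N$},
Proc. Roy. Soc. Edinburgh Sect. A, 129 (1999), pp.~787--809.
\bibitem{KL} R.~Kannan and J.~Luedtke, \emph{A stochastic approximation method
for approximating the efficient frontier of chance-constrained nonlinear
programs}, Math. Program. Comput., 13 (2021), pp.~705--751.
\bibitem{KP} J.~Kim and D.~Pollard, \emph{Cube root asymptotics}, Ann.
Statist., 18 (1990), pp.~191--219.
\bibitem{KS} G.~Kornowski and O.~Shamir, \emph{Oracle complexity in nonsmooth
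nonconvex optimization}, J. Mach. Learn. Res., 23 (2022).
\bibitem{LJJ} Z.~Li, N.~Jiang, and R.~Jiang, \emph{Solving chance constrained
programs via a penalty based difference of convex approach}, arXiv:2603.13129,
2026.
\bibitem{LZJ} T.~Lin, Z.~Zheng, and M.~I. Jordan, \emph{Gradient-free methods
for deterministic and stochastic nonsmooth nonconvex optimization}, NeurIPS,
2022.
\bibitem{LY} C.~Lu and H.~Yi, \emph{Learning chance-constrained MDPs with
Bellman distributional certificates}, arXiv:2609.30856, 2026.
\bibitem{LA} J.~Luedtke and S.~Ahmed, \emph{A sample approximation approach for
optimization with probabilistic constraints}, SIAM J. Optim., 19 (2008),
pp.~674--699.
\bibitem{LL} F.~Luo and J.~Larson, \emph{An empirical quantile estimation
approach to nonlinear optimization problems with chance constraints},
arXiv:2211.00675, 2022.
\bibitem{NS} Y.~Nesterov and V.~Spokoiny, \emph{Random gradient-free
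minimization of convex functions}, Found. Comput. Math., 17 (2017),
pp.~527--566.
\bibitem{PLW} A.~Pe\~na-Ordieres, J.~Luedtke, and A.~W\"achter, \emph{Solving
chance-constrained problems via a smooth sample-based nonlinear approximation},
SIAM J. Optim., 30 (2020), pp.~2221--2250.
\bibitem{Struwe} M.~Struwe, \emph{The existence of surfaces of constant mean
curvature with free boundaries}, Acta Math., 160 (1988), pp.~19--64.
\bibitem{Swamy} C.~Swamy, \emph{Algorithms for probabilistically-constrained
models of risk-averse stochastic optimization with black-box distributions},
arXiv:0805.0389, 2008.
\bibitem{TR} L.~Tian and J.~O. Royset, \emph{Failure of uniform laws of large
numbers for subdifferentials and beyond}, arXiv:2511.16568, 2025.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability},
Cambridge University Press, 2018.
\bibitem{WJKB} P.~Wang, R.~Jiang, Q.~Kong, and L.~Balzano, \emph{A proximal DC
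algorithm for sample average approximation of chance constrained programming},
arXiv:2301.00423, 2023.
\bibitem{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie,
\emph{Complexity of finding stationary points of nonconvex nonsmooth
functions}, ICML, 2020.
\end{thebibliography}
\end{document}
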